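# An Analysis of Q-Learning with Light-Tailed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which feature distributions make $Q$-learning with linear function approximation converge at every discount factor, under a fixed learning policy and whatever the transitions and rewards. We first give the sharp form of the covariance condition of Melo, Meyn and Ribeiro. We then show that the dividing line is the Gaussian. Suppose that three or more actions are sampled uniformly, and that their feature vectors, in dimension at least two, are independent with density proportional to $e^{-\|\phi\|^p}$. If $p\ge2$, the unmodified algorithm converges with probability 1 at every discount factor. If $p<2$, its fixed-point equation can have several solutions. Without any symmetry, we characterize the distributions for which some positive discount factor is safe for every number of independent actions. For such distributions, planar convex hulls of samples grow in area no faster than Gaussian ones.

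## 1. Introduction

$Q$-learning with linear function approximation may diverge when its samples come from a fixed learning policy (Baird, 1995). Melo, Meyn and Ribeiro (2026) prove convergence with probability 1 (w.p.1) when the second moments of the greedy features are suitably dominated by those of the sampled features. Their condition involves the transitions only through the stationary distribution of the features. It becomes very demanding as the discount factor approaches 1, which they interpret as a need for the learning policy to be nearly greedy.

This suggests a question. *Which feature distributions guarantee convergence at every discount factor, whatever the transitions and rewards?* We find that there are natural ones, even with uniformly random actions and arbitrarily many of them. What matters is whether selecting the best action spreads the features out, and this is decided by their tails.

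Section 2 fixes the setting. Section 3 gives an exact criterion and applies it, first to independent actions and then to dependent ones. Section 4 discusses the assumptions and related work. Three auxiliary lemmas are proved in the appendix.

## 2. Markov Decision Problems

We consider a Markov decision problem (MDP) $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$. The state space $\mathcal X$ is a Borel subset of a Euclidean space, there are $k\ge2$ actions, the reward $r(x,a,y)$ is bounded, and $0\le\gamma<1$. The optimal $Q$-function is the fixed point of

$$(\mathbf Hq)(x,a)=\int\big(r(x,a,y)+\gamma\max_bq(y,b)\big)\,\mathsf P_a(x,dy).$$

A *design* consists of a probability measure $\mu_X$ on $\mathcal X$, a stationary learning policy $\pi$, and features $\phi:\mathcal X\times\mathcal A\to\mathbb R^M$. We write $\mu_\pi$ for the law of $(x,a)$ when $x\sim\mu_X$ and $a\sim\pi(x,\cdot)$. We assume throughout that $\mathbb E\max_a\|\phi(x,a)\|^4<\infty$ and that

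$$\Sigma_\pi=\mathbb E\big[\phi(x,a)\phi(x,a)^\top\big]$$

is positive definite. The features are *centered* if $\mathbb E\,\phi(x,a)=0$.

An MDP is *compatible* with the design if the chain induced by $\pi$ is uniformly ergodic with invariant measure $\mu_X$. In expectations, $(x,a)\sim\mu_\pi$ and $y\sim\mathsf P_a(x,\cdot)$, so that $y\sim\mu_X$.

### 2.1. The Q-Learning Algorithm

Let $Q_\theta=\phi^\top\theta$ and $V_\theta(x)=\max_aQ_\theta(x,a)$. Along a trajectory of $\pi$, the algorithm performs the update

$$\theta_{t+1}=\theta_t+\alpha_t\,\phi(x_t,a_t)\big(r_t+\gamma V_{\theta_t}(x_{t+1})-Q_{\theta_t}(x_t,a_t)\big).\tag{1}$$

The step sizes are deterministic and nonnegative, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. The associated ODE is

$$\dot\theta=\bar f(\theta):=\mathbb E\big[\phi(x,a)\big(r(x,a,y)+\gamma V_\theta(y)\big)\big]-\Sigma_\pi\theta.\tag{2}$$

Its equilibria are the solutions of $Q_\theta=\Pi\mathbf HQ_\theta$, where $\Pi$ is the orthogonal projection in $L^2(\mu_\pi)$ onto the span of the features.

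Call $\theta$ *regular* if, at $\mu_X$-almost every state $y$, all greedy actions have the same feature vector. We denote this vector by $\phi^\theta(y)$. At a given state, ties between distinct vectors confine $\theta$ to finitely many hyperplanes. By Fubini's theorem, Lebesgue-almost every $\theta$ is therefore regular.

With $\Sigma^*_\pi(\theta)=\mathbb E[\phi^\theta(y)\phi^\theta(y)^\top]$, the condition of Melo et al. (2026) is that, for some $\eta>0$ and all $\theta$,

$$\Sigma_\pi\ge2(1+\eta)\gamma^2\,\Sigma^*_\pi(\theta).\tag{3}$$

## 3. Q-Learning at Every Discount Factor

### 3.1. Convergence of Q-Learning

We begin by determining how much can be concluded from the design alone. For square-integrable real random variables $Y$ and $Z$, let $\mathsf C(Y,Z)$ be the largest value of $\mathbb E[YZ]$ over all couplings of their laws. By the classical Hoeffding–Fréchet bound, this maximum is attained and equals the integral over $[0,1]$ of the product of the two quantile functions. Define

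$$\Lambda=\sup_{\theta\text{ regular},\ v\ne0}\ \frac{\mathsf C\big(v^\top\phi(x,a),\,v^\top\phi^\theta(y)\big)}{v^\top\Sigma_\pi v}.$$

This number depends only on the design, and is unchanged by an invertible linear change of the features.

**Theorem 1.** *Fix a design.*

*(a) If $\gamma\Lambda<1$, then in every compatible MDP the ODE (2) has a globally asymptotically stable equilibrium, and (1) converges to it w.p.1. For centered features, the same holds after a constant feature is appended.*

*(b) If $\gamma\Lambda>1$, there are a compatible MDP and a basis of the span of the features for which the ODE has an unstable equilibrium.*

*(c) If $\gamma\Lambda>1$ and the law of $\phi(x,a)$ is spherically symmetric, there is a compatible MDP in which $Q_\theta=\Pi\mathbf HQ_\theta$ has two distinct solutions.*

**Proof.** The map $\bar f$ is Lipschitz. By dominated convergence, it is differentiable at every regular $\theta$, with Jacobian

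$$\mathbf A_\theta=\gamma\,\mathbb E\big[\phi(x,a)\phi^\theta(y)^\top\big]-\Sigma_\pi.$$

(a) A compatible kernel couples $\mu_\pi$ with $\mu_X$, so $v^\top\mathbf A_\theta v\le-(1-\gamma\Lambda)v^\top\Sigma_\pi v$. For almost every pair $(\theta_1,\theta_2)$, almost every point of the segment joining them is regular. Integrating along the segment gives, with $\tilde\theta=\theta_1-\theta_2$,

$$\tilde\theta^\top\big(\bar f(\theta_1)-\bar f(\theta_2)\big)\le-(1-\gamma\Lambda)\,\tilde\theta^\top\Sigma_\pi\tilde\theta.$$

By continuity this holds for all pairs, and Lemma 6 in the appendix gives the claim.

Now let the features be centered, and append the feature 1 with coefficient $c$. The equation for $\theta$ is unchanged, and

$$\dot c=\mathbb E\,r+\gamma\,\mathbb EV_\theta(y)-(1-\gamma)c.$$

Since $\mathbb EV_\theta$ is Lipschitz in $\theta$, the joint field satisfies the hypothesis of Lemma 6 for the inner product $\varepsilon cc'+\theta^\top\theta'$ with $\varepsilon$ small.

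(b) Choose a regular $\theta$ and a unit vector $v$ such that $Y=v^\top\phi(x,a)$ and $Y^*=v^\top\phi^\theta(y)$ satisfy $\gamma\,\mathsf C(Y,Y^*)>\mathbb EY^2$. Define a kernel $\mathsf P^*$ in two stages. Given $(x,a)$, draw $Y^*$ from its conditional law given $Y$ under an optimal coupling. Then draw $y$ from $\mu_X$ conditioned on that value of $Y^*$.

For $0\le\beta<1$, the kernel $\mathsf P=\beta\mathsf P^*+(1-\beta)\mu_X$ preserves $\mu_X$ under $\pi$ and satisfies Doeblin's condition. It is therefore compatible. Rewards of the form $r=u^\top\phi/(1+\|\phi\|)$ are bounded and give $\mathbb E[\phi r]$ any desired value. We choose $u$ so that $\bar f(\theta)=0$.

For $\beta$ close to 1 we have $v^\top\mathbf A_\theta v>0$. Replacing $\phi$ by $B\phi$ turns the ODE, written in the original coordinates, into $\dot\theta=B^\top B\bar f(\theta)$. Take $B^\top B=vv^\top+\varepsilon I$. The matrix $vv^\top\mathbf A_\theta$ has the positive eigenvalue $v^\top\mathbf A_\theta v$, so the equilibrium is unstable for small $\varepsilon$.

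(c) We use the same kernels and choose the reward in the same way. Spherical symmetry gives $\mathbb E[\phi(x,a)\mid Y]=vY$, and under $\mathsf P^*$ the state $y$ depends on $(x,a)$ only through $Y$. Hence

$$\bar f(\theta+tv)-\bar f(\theta)=t\big(\beta\gamma\,m_t-\mathbb EY^2\big)v,\qquad m_t=\mathbb E_{\mathsf P^*}\Big[Y\,\frac{V_{\theta+tv}(y)-V_\theta(y)}t\Big].$$

As $t\to0$, $m_t\to\mathsf C(Y,Y^*)$. Fix $t\ne0$ with $\gamma m_t>\mathbb EY^2$, and take $\beta=\mathbb EY^2/(\gamma m_t)$. Then $\theta$ and $\theta+tv$ are both equilibria. $\square$

The Cauchy–Schwarz inequality gives $\Lambda^2\le\sup_\theta\lambda_{\max}(\Sigma_\pi^{-1}\Sigma^*_\pi(\theta))$. In particular, the factor 2 in (3) can be removed.

For centered features more is true. Subtracting a constant from $Y^*$ then leaves $\mathsf C(Y,Y^*)$ unchanged, so

$$\Lambda^2\le\sup_{\theta\text{ regular}}\lambda_{\max}\big(\Sigma_\pi^{-1}\operatorname{Cov}(\phi^\theta)\big).\tag{4}$$

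Maximizing over many actions may shift the features a long way, and (3) pays for this shift. By (4), only their spread can cause instability.

We also need a bound in the other direction. Let $D(Z)=\min_c\mathbb E|Z-c|$, which is half the difference between the means of the upper and lower halves of the law of $Z$. If $\mathbb EY=0$, then

$$\mathsf C(Y,Z)\ge D(Y)\,D(Z).\tag{5}$$

Indeed, toss a fair coin to choose between the upper and lower halves, and draw $Y$ and $Z$ independently from the chosen halves of their laws. This coupling has $\mathbb E[YZ]=D(Y)D(Z)$.

### 3.2. Independent Actions with Spherical Features

From now on $\pi$ is uniform and $M\ge2$. We say that the actions are *independent with law $\nu$* if, under $\mu_X$, the vectors $\xi_a=\phi(x,a)$ are independent with common law $\nu$.

This restricts only the stationary law of a single state. For example, the state may list the conditions of $k$ machines, where the chosen machine and the idle ones evolve by different kernels that preserve $\nu$.

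**Theorem 2.** *Let the actions be independent, with a density of the form $g(\|\xi\|^2)$.*

*(a) If $g$ is log-concave, or if $k=2$, then $\Lambda\le1$. Hence (1) converges w.p.1 in every compatible MDP and for every $\gamma<1$, with or without an appended constant feature.*

*(b) If $g$ is positive and log-convex on $(0,\infty)$, the law is not Gaussian, and $k\ge3$, then $\Lambda>1$. Hence, for every $\gamma$ close enough to 1, the equation $Q_\theta=\Pi\mathbf HQ_\theta$ has two distinct solutions in some compatible MDP.*

**Proof.** Fix orthogonal unit vectors $\theta$ and $v$. For $\xi\sim\nu$, put

$$X=\theta^\top\xi,\qquad Y=v^\top\xi,\qquad R=\|\xi\|^2-X^2.$$

A subscript $a$ refers to $\xi_a$ and a star to $\phi^\theta$, so that $X^*=\max_aX_a$.

Let $F$ be the distribution function of $X$. The greedy vector has density $kF(X)^{k-1}$ with respect to $\nu$. Under both laws, the direction of the component orthogonal to $\theta$ is uniform and independent of $(X,R)$. Consequently $\Sigma_\pi=\mathbb E[Y^2]\,I$ and

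$$\operatorname{Cov}(\phi^\theta)=\operatorname{Var}(X^*)\,\theta\theta^\top+\mathbb E[Y^{*2}]\,(I-\theta\theta^\top).\tag{6}$$

Moreover, $\mathbb EY^2=\mathbb ER/(M-1)$ and $\mathbb EY^{*2}=\mathbb ER^*/(M-1)$.

*Step 1: the second coefficient in (6) is the larger.* Let $u=\max(\cdot,c)$ for a constant $c$. By rotation invariance,

$$\mathbb E\big[(Y\cos t+X\sin t)\,u(X\cos t-Y\sin t)\big]$$

does not depend on $t$. Differentiating at $t=0$ gives

$$\mathbb E[X\max(X,c)]=\mathbb E\big[Y^2\,\mathbb I_{\{X>c\}}\big].\tag{7}$$

Let $X^{*a}$ be the maximum obtained when $X_a$ is replaced by an independent copy $X_a'$. The difference $X^*-X^{*a}$ lies between $0$ and $X_a-X_a'$. The inequality of Efron and Stein (1981) is the first step in

$$\begin{aligned}\operatorname{Var}(X^*)&\le\tfrac12\sum_a\mathbb E(X^*-X^{*a})^2\\&\le\tfrac12\sum_a\mathbb E\big[(X_a-X_a')(X^*-X^{*a})\big]=\sum_a\mathbb E[X_aX^*].\end{aligned}$$

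Apply (7) conditionally on the other actions, with $c=\max_{b\ne a}X_b$. The last sum becomes $\sum_a\mathbb E[Y_a^2\,\mathbb I_{\{a\text{ is greedy}\}}]=\mathbb EY^{*2}$. By (4) and (6),

$$\Lambda^2\le\mathbb ER^*/\mathbb ER.\tag{8}$$

*Step 2: comparison of $R^*$ with $R$.* Let $S=X^2$. Since $(X,R)$ and $(-X,R)$ have the same law, $\mathbb E\,\psi(R^*)=\mathbb E[w(S)\psi(R)]$ for any function $\psi$ of at most linear growth, where

$$w(s)=\tfrac k2\Big(F(\sqrt s)^{k-1}+\big(1-F(\sqrt s)\big)^{k-1}\Big).$$

We have $\mathbb Ew(S)=1$, and $w$ is nondecreasing. It is constant if $k=2$, and strictly increasing under the assumptions of (b).

The pair $(S,R)$ has a density $q(s,\rho)$ proportional to $s^{-1/2}\rho^{(M-3)/2}g(s+\rho)$. Writing the covariance of $w(S)$ and $\psi(R)$ in terms of two independent copies gives

$$\begin{aligned}\mathbb E\psi(R^*)-\mathbb E\psi(R)=\int_{s<s',\ \rho<\rho'}&\big(w(s')-w(s)\big)\big(\psi(\rho')-\psi(\rho)\big)\\&\times\big[q(s,\rho)q(s',\rho')-q(s,\rho')q(s',\rho)\big].\end{aligned}\tag{9}$$

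The square bracket has the sign of $g(s+\rho)g(s'+\rho')-g(s+\rho')g(s'+\rho)$.

*Step 3: conclusion.* If $g$ is log-concave, the bracket is nonpositive. If $k=2$, the integral vanishes. In both cases $\mathbb ER^*\le\mathbb ER$, and (8) proves (a).

In case (b) the bracket is nonnegative. It is positive on an open set, because $\log g$ is not affine. By (9), $R^*$ stochastically dominates $R$ and $\mathbb ER^*>\mathbb ER$. Couple them so that $R^*\ge R$, and give both orthogonal components the same independent uniform direction. Then

$$\mathsf C(Y,Y^*)\ge\frac{\mathbb E\sqrt{RR^*}}{M-1}>\frac{\mathbb ER}{M-1}=\mathbb EY^2,$$

so $\Lambda>1$. The remaining statements follow from Theorem 1. $\square$

For densities proportional to $e^{-\|\xi\|^p}$ and $k\ge3$, the theorem says that

$$\Lambda\le1\quad\text{if and only if}\quad p\ge2.$$

The uniform law on a ball falls under (a), which gives examples with bounded features and a compact state space. Student laws fall under (b). By contrast, for Gaussian features condition (3) forces $\gamma=O(1/\sqrt{\log k})$, even without its factor 2.

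Part (a) extends to features $\phi(x,a)=\chi(x)+B\xi_a$, where $B$ is any matrix and $\chi$ is any centered vector of state features independent of the $\xi_a$. The greedy action ignores $\chi$, so $\operatorname{Cov}(\chi)$ is added to both matrices in (4).

The maximization is essential to the result. Take standard Gaussian features, and consider evaluating the fixed target policy that maximizes $|v^\top\phi(y,\cdot)|$. Its feature $Z$ in direction $v$ is symmetric, so (5) gives

$$\mathsf C(Y,Z)\ge\mathbb E|Y|\cdot\mathbb E\max_a|Y_a|,$$

which is unbounded in $k$. With the kernel from the proof of Theorem 1, built from $Z$ in place of $Y^*$, the linear ODE for this evaluation has the eigenvalue $\beta\gamma\,\mathsf C(Y,Z)-1$. Thus, for any $\gamma>0$ and enough actions, *off-policy evaluation can be unstable on the same data on which $Q$-learning converges.*

### 3.3. Independent Actions with General Features

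The role of the Gaussian is not an effect of spherical symmetry. Let $\Lambda_k$ be the value of $\Lambda$ for $k$ independent actions with law $\nu$. By Theorem 1, some positive discount factor guarantees global stability for every $k$, every compatible MDP and every basis exactly when $\sup_k\Lambda_k<\infty$.

We measure planar area in units of the unit disc, and write $\langle\cdot\rangle$ for the average over an angle $t$. A convex polygon with support function $h(t)$ has (see Groemer, 1996)

$$\text{area}=\langle h^2-h'^2\rangle.\tag{10}$$

**Theorem 3.** *Let $\nu$ be a centered law with a density, and let $\xi\sim\nu$. The following are equivalent:*

*(i) $\sup_k\Lambda_k<\infty$.*

*(ii) The matrices $\operatorname{Cov}(\xi\mid\xi\in H)$ are uniformly bounded over all half-spaces $H$ of positive probability.*

*Under these conditions, the convex hull of $k$ independent samples, projected onto any plane, has expected area $O(\log k)$. If in addition $\nu$ is spherically symmetric, or has independent and identically distributed coordinates, then $\nu$ is sub-Gaussian.*

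**Proof.** Throughout, $v$ is a unit vector and $Y=v^\top\xi$.

Assume (i). The quantity $D(Y)$ is continuous and positive as a function of $v$. By (5), there is then a constant $b_0$ such that $D(v^\top\phi^\theta)\le b_0$ for all $v$, all $\theta\ne0$ and all $k$.

Let $H=\{\theta^\top\xi\ge c\}$ have probability $\delta\in(0,1/2]$, and take $k=\lceil1/\delta\rceil$. On $H$, the density of $\phi^\theta$ with respect to $\nu$ is at least

$$k(1-\delta)^{k-1}\ge\delta^{-1}(1-\delta)^{1/\delta}\ge1/(4\delta).$$

So the conditional law of $\xi$ given $H$ is at most four times the law of $\phi^\theta$, and

$$\mathbb E\big[\,|Y-\mathbb E[Y\mid H]|\ \big|\ H\big]\le8b_0.$$

If $\delta>1/2$, the left side is at most $4\,\mathbb E\|\xi\|$. Lemma 7 turns these first-moment bounds into (ii).

Now assume (ii). Let $Y_{(1)}$ and $Y_{(2)}$ be the values of $Y$ for the best and second-best actions in a direction $\theta$. By Lemma 8, there is a constant $K$, independent of $k$, $\theta$ and $v$, such that

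$$\operatorname{Var}(Y_{(1)})\le K,\qquad\mathbb E(Y_{(1)}-Y_{(2)})^2\le K.\tag{11}$$

The first bound and (4) give (i).

For the area bound, let $e(t)$ run over the unit circle of the plane. Put

$$h_a(t)=e(t)^\top\xi_a,\qquad h=\max_ah_a,\qquad d_a=h-\max_{b\ne a}h_b.$$

The function $d_a$ vanishes outside the arc on which $h=h_a$. Since $h_a''=-h_a$, integration by parts gives

$$\langle hd_a-h'd_a'\rangle=\langle h_ad_a-h_a'd_a'\rangle=0.$$

By (10), deleting the $a$-th point therefore reduces the area by exactly $\langle d_a'^2-d_a^2\rangle$.

For almost every $t$, we have $\sum_ad_a'(t)^2=(Y_{(1)}-Y_{(2)})^2$, with $\theta=e(t)$ and $v=e'(t)$. Let $A_k$ be the expected area for $k$ points. Summing over $a$ and using (11),

$$k(A_k-A_{k-1})\le K.$$

Since $A_1=0$, it follows that $A_k\le K\log k$.

For the last claim, work in the plane of the first two coordinates $(z_1,z_2)$. Let $\ell$ be large and let $\delta=\mathbb P(|z_1|>\ell)$, which we may assume positive. There are three sets, each of probability at least $c\delta$, such that any triangle with one vertex in each has area at least $c\ell^2$. Here $c>0$ does not depend on $\ell$.

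- In the spherical case, take the parts outside radius $\ell$ of three sectors of opening $10^\circ$, placed $120^\circ$ apart.
- For independent coordinates, fix $m$ with $\mathbb P(|z_1|\le m)\ge1/2$. Take $[-m,m]^2$, $\{|z_1|>\ell,\ |z_2|\le m\}$ and $\{|z_2|>\ell,\ |z_1|\le m\}$.

A sample of size $k=\lceil2/(c\delta)\rceil$ meets all three sets with probability at least $1-3e^{-2}>1/2$. Hence $c\ell^2/2\le K\log k$. This gives $\delta\le Ce^{-\ell^2/C}$ for a constant $C$, and all coordinates have the same law. $\square$

The rate $\log k$ is that of a Gaussian sample. Thus features with independent Laplace coordinates, or with density proportional to $e^{-\|\xi\|^p}$ for some $p<2$, are unsafe at *every* positive discount factor for a suitable number of actions.

### 3.4. Dependent Actions

For Gaussian features, independence between actions can be relaxed considerably.

**Theorem 4.** *Let the vectors $\xi_a=\phi(x,a)$ be centered, jointly Gaussian and almost surely distinct. Then $\Lambda\le1$ in each of the following cases:*

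*(a) Their joint law is invariant under a transitive group of permutations of the actions.*

*(b) $\mathbb E[\xi_a\xi_b^\top]=C_{ab}\Sigma_\pi$ for some correlation matrix $C$.*

**Proof.** (a) Write $\xi_a=B_aZ$ with $Z$ standard Gaussian, and let $\theta$ be regular. By transitivity, $\phi^\theta$ has the law of $\xi_1$ conditioned on action 1 being greedy. This event is a convex cone in $Z$. Conditioning a standard Gaussian on a convex set gives a covariance at most $I$ (Brascamp & Lieb, 1976). Thus $\operatorname{Cov}(\phi^\theta)\le B_1B_1^\top=\Sigma_\pi$, and (4) applies.

(b) We may assume that $\Sigma_\pi=I$ and $\|\theta\|=1$. The components of the $\xi_a$ orthogonal to $\theta$ are independent of all the $X_a=\theta^\top\xi_a$. Hence (6) holds with $\mathbb EY^{*2}=1$. Also, $X^*$ is a 1-Lipschitz function of a standard Gaussian vector, so the Gaussian Poincaré inequality gives $\operatorname{Var}(X^*)\le1$. Again (4) applies. $\square$

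Some such structure is needed. Let $k$ be even and $\xi_a=X_a\,(1,(-1)^a)^\top$, with independent standard Gaussians $X_a$. Taking $\theta=(1,0)^\top$ and $v=(0,1)^\top$ in (5) shows that $\Lambda\to\infty$ with $k$.

We finally consider features of equal norm, the example that Melo et al. (2026) use to show how restrictive (3) is. Let $G_1,G_2$ be independent standard Gaussian vectors in $\mathbb R^M$. Let $\bar A$ be the expected area of the convex hull of the points $(G_1^\top\phi(x,a),G_2^\top\phi(x,a))$, $a\in\mathcal A$, where $x\sim\mu_X$ independently.

**Theorem 5.** *Suppose that $\|\phi(x,a)\|$ does not depend on $a$.*

*(a) We have $\mathbb E\big[G_1^\top(\Sigma_\pi^*(G_1)-\Sigma_\pi)G_1\big]=\bar A$. Hence $\Sigma_\pi\ge\gamma^2\Sigma^*_\pi(\theta)$ can hold for all regular $\theta$ and all $\gamma<1$ only if almost every state has at most two distinct feature vectors.*

*(b) Let $\phi(x,a)=U_xc_a$, where the $c_a$ are arbitrary unit vectors and $U_x$ is uniformly distributed on the orthogonal group. Then $\Lambda^2\le1-\bar A/(M-1)$.*

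**Proof.** (a) The polygon has support function $h(t)=V_{G(t)}(x)$, where $G(t)=G_1\cos t+G_2\sin t$. Its derivative is $h'(t)=G'(t)^\top\phi^{G(t)}(x)$. The vectors $G(t)$ and $G'(t)$ are independent standard Gaussians, so

$$\mathbb E\,h(t)^2=\mathbb E\big[G_1^\top\Sigma_\pi^*(G_1)G_1\big],\qquad\mathbb E\,h'(t)^2=\mathbb E\|\phi^{G_1}(x)\|^2=\operatorname{tr}\Sigma_\pi.$$

The identity now follows from (10). The stated matrix inequalities force $\bar A=0$. Three distinct points of a sphere are never collinear, so their images almost surely span a triangle of positive area.

(b) Here $\Sigma_\pi=I/M$. For a unit vector $\theta$, symmetry gives (6) with $\mathbb EY^{*2}=(1-\mathbb EX^{*2})/(M-1)$. The variable $X^*$ is the function $\max_ac_a^\top u$ of a uniform unit vector $u$. Its spherical gradient has squared norm $1-X^{*2}$ almost everywhere. The Poincaré inequality on the sphere, whose constant is $1/(M-1)$, gives $\operatorname{Var}(X^*)\le\mathbb EY^{*2}$.

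By (a), $M\,\mathbb EX^{*2}=1+\bar A$. So (4) yields $\Lambda^2\le M\,\mathbb EY^{*2}=1-\bar A/(M-1)$. $\square$

In (b), the area that makes the second-moment condition fail is also a margin of stability.

## 4. Discussion

The positive results assume a particular stationary law for the features. They suit problems in which each action is described by its own feature vector and the weights are shared. Our independence and symmetry assumptions do not cover the common architecture with one weight vector per action, although Theorem 1 does.

The negative results concern the ODE and its equilibria. They rule out a globally stable solution, but do not assert that the iterates diverge. We also leave the boundary case $\gamma\Lambda=1$ undecided.

### 4.1. Related Work

The closest results are condition (3) and the variant of Chen et al. (2022), which compares $\gamma^2\mathbb E\max_aQ_v(x,a)^2$ with $\mathbb EQ_v^2$. Each implies $\gamma\Lambda<1$. By Theorem 1(b), no criterion for global stability that depends only on the design, and is invariant under a change of basis, can reach beyond $\gamma\Lambda=1$.

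Lee and He (2020) and Lee and Lim (2026) view $Q$-learning as a system that switches among policies. Any criterion requiring stability for all target policies must fail on the example at the end of Section 3.2. Lim and Lee (2025) use conditions on the Jacobian at points of differentiability, as we do in Theorem 1(a), but theirs involve the transition kernel. Ghosh and Bellemare (2020) study how the stability of policy evaluation depends on the basis.

Convergence at every discount factor is known under structural assumptions such as state aggregation (Singh et al., 1995) and optimal stopping (Tsitsiklis & Van Roy, 1999). For general features, Meyn (2023) obtains bounded iterates with a nearly greedy learning policy. Mehta and Meyn (2026) show that the solution need not then be unique.

Treating the mean separately is an established idea. See Bhatt et al. (2019) for feature normalization and Devraj and Meyn (2022) for relative $Q$-learning. That selection can reduce variance under log-concavity is familiar from the Roy model in economics (Heckman & Honoré, 1990).

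Several of our tools are classical. Step 1 of Theorem 2 is a product form of the variance bound of Cacoullos (1982). Step 2 is the likelihood-ratio argument of Lehmann (1966). The expected area $\bar A$ is, up to a constant, the mean second intrinsic volume of the convex hull of the features (Tsirelson, 1985).

### 4.2. Concluding Remarks

A discount factor close to 1 does not by itself require a nearly greedy learning policy. In Theorem 2(a), the learning policy takes the greedy action only a fraction $1/k$ of the time, and convergence holds for every $k$ and $\gamma$. Outside the spherical case, Theorem 3 decides whether the $\Lambda_k$ are bounded, but not whether they are bounded by 1. We do not know the answer for the uniform law on a cube.

## A. Auxiliary Results

The first lemma is a version of the ODE method. We include a proof because the features may be unbounded.

**Lemma 6.** *In a compatible MDP, suppose that for some inner product on the parameter space and some $c>0$,*

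$$\big(\theta_1-\theta_2,\ \bar f(\theta_1)-\bar f(\theta_2)\big)\le-c\|\theta_1-\theta_2\|^2\quad\text{for all }\theta_1,\theta_2.$$

*Then (2) has a globally asymptotically stable equilibrium $\theta^*$, and $\theta_t\to\theta^*$ w.p.1.*

**Proof.** We use the norm of the given inner product. Since $\bar f$ is Lipschitz, $\theta\mapsto\theta+s\bar f(\theta)$ is a contraction with modulus $1-cs/2$ for all small $s>0$. This gives $\theta^*$, and its global stability follows from the hypothesis.

The chain $Z_t=(x_t,a_t,x_{t+1})$ is uniformly ergodic. We claim that, for every square-integrable $\psi$ of stationary mean zero,

$$\sum_t\alpha_t\psi(Z_t)\quad\text{converges w.p.1.}\tag{12}$$

The argument follows McLeish (1975). First take the chain stationary and two-sided, with natural filtration $\mathcal F_t$. Interpolating between $L^1$ and $L^\infty$, uniform ergodicity shows that $\|\mathbb E[\psi(Z_t)\mid\mathcal F_{t-j}]\|_2$ decays geometrically in $j$. Write

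$$\psi(Z_t)=\sum_{j\ge0}\big(\mathbb E[\psi(Z_t)\mid\mathcal F_{t-j}]-\mathbb E[\psi(Z_t)\mid\mathcal F_{t-j-1}]\big).$$

For each $j$, the summands are martingale differences in $t$. Doob's inequality, summed over $j$, gives

$$\Big\|\sup_{n\ge m}\Big|\sum_{t=m}^n\alpha_t\psi(Z_t)\Big|\Big\|_2\le C\Big(\sum_{t\ge m}\alpha_t^2\Big)^{1/2},$$

which proves (12) for the stationary chain. Convergence of the series is a tail event, so convergence in total variation extends (12) to every initial state.

Write (1) as $\theta_{t+1}=\theta_t+\alpha_tf(\theta_t,1,Z_t)$, where

$$f(\theta,\rho,Z)=\phi(x,a)\big(\rho\,r+\gamma V_\theta(y)-Q_\theta(x,a)\big).$$

This map is positively homogeneous in $(\theta,\rho)$, with a square-integrable Lipschitz constant $L(Z)$. Fix a sample path on which (12) holds for the centered versions of $L$ and of $f(\theta,\rho,\cdot)$, for a countable dense set of unit vectors $(\theta,\rho)$.

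Given a small $s>0$, divide time into blocks $[t_n,t_{n+1})$ whose sums of step sizes tend to $s$. The block sums of $\alpha_tL(Z_t)$ tend to $s\,\mathbb EL$. By equicontinuity and homogeneity, uniformly in $\theta$,

$$\sum_{t_n\le t<t_{n+1}}\alpha_tf(\theta,1,Z_t)=s\bar f(\theta)+o(1)(1+\|\theta\|).$$

For large $n$, Gronwall's inequality gives $\|\theta_t-\theta_{t_n}\|\le Ks(1+\|\theta_{t_n}\|)$ within the block. Therefore

$$\|\theta_{t_{n+1}}-\theta^*\|\le(1-cs/2+K's^2)\|\theta_{t_n}-\theta^*\|+K's^2,$$

with $K$ and $K'$ independent of $s$. It follows that $\limsup_t\|\theta_t-\theta^*\|=O(s)$, and we let $s\to0$. $\square$

In the next two lemmas, $\xi$ has a law $\nu$ with a density and finite variance. Half-spaces have positive probability, $v$ is a unit vector, and $C$ is an absolute constant.

**Lemma 7.** *Suppose that $\mathbb E\big[\,|Y-\mathbb E[Y\mid H]|\ \big|\ H\big]\le b$ for every half-space $H$ and every $Y=v^\top\xi$. Then $\operatorname{Var}(Y\mid H)\le Cb^2$ for all such $H$ and $Y$.*

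**Proof.** The hypothesis implies that, for any event $E\subset H$ of positive probability,

$$\big|\mathbb E[Y\mid E]-\mathbb E[Y\mid H]\big|\le b\,\nu(H)/\nu(E).\tag{13}$$

Write $H=\{X\ge0\}$ with $X$ affine. By continuity, we may assume that $v$ is not normal to the boundary of $H$. Shift $Y$ so that $\mathbb E[Y\mid H]=0$. Fix $\ell>2b$ and suppose that $q=\mathbb P(Y\ge\ell\mid H)$ is positive. By Markov's inequality, $q<1/2$.

We rotate $H$ about the set $\{X=0,\ Y=\ell\}$. For $s\in[0,1]$, let

$$H_s=\{(1-s)X+s(Y-\ell)\ge0\},$$

and split it into $E_s=H_s\cap\{Y<\ell\}$ and $E_s'=H_s\cap\{Y\ge\ell\}$. The sets $E_s$ decrease to the empty set, the sets $E_s'$ increase, and their probabilities are continuous in $s$. So there is an $s^*$ with

$$\nu(E_{s^*})=\nu(E'_{s^*})\ge q\,\nu(H),$$

and $\nu(E_s)\ge\nu(H_s)/2$ for all $s\le s^*$.

Divide $[0,s^*]$ into at most $1+\log_2(1/q)$ intervals, on each of which $\nu(E_s)$ falls by at most a factor of 2. For such an interval $[s,s']$, the set $E_{s'}$ carries at least a quarter of $H_s$ and at least half of $H_{s'}$. By (13), the conditional means of $Y$ on these two half-spaces differ by at most $6b$.

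On the other hand, (13) applied to $E'_{s^*}$ gives $\mathbb E[Y\mid H_{s^*}]\ge\ell-2b$. Hence

$$\ell-2b\le6b\big(1+\log_2(1/q)\big),\qquad\text{that is,}\qquad q\le2^{-(\ell-8b)/(6b)}.$$

The same bound holds for $-Y$. Integrating the two tails completes the proof. $\square$

**Lemma 8.** *Suppose that $\operatorname{Var}(v^\top\xi\mid H)\le\sigma^2$ for all $v$ and all half-spaces $H$. Rank $k\ge2$ independent samples in decreasing order of $\theta^\top\xi$, where $\theta\ne0$. Let $Y_{(1)}$ and $Y_{(2)}$ be the values of $Y=v^\top\xi$ for the first two. Then there is a number $m$ such that $\mathbb E(Y_{(i)}-m)^2\le C\sigma^2$ for $i=1,2$.*

**Proof.** Let $F$ be the distribution function of $\theta^\top\xi$, so that $U=1-F(\theta^\top\xi)$ is uniform on $[0,1]$. For $j\ge0$, put $H_j=\{U\le2^{-j}\}$ and $m_j=\mathbb E[Y\mid H_j]$. For $j\ge1$ these sets are half-spaces up to null sets. The variance bound extends to $H_0$ by taking a limit.

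Let $\epsilon$ equal $1$ on $H_{j+1}$ and $-1$ elsewhere. Since $H_{j+1}$ carries half of $H_j$,

$$|m_{j+1}-m_j|=\big|\mathbb E[\epsilon\,(Y-m_j)\mid H_j]\big|\le\sigma.$$

Take $n=\lfloor\log_2k\rfloor$ and $m=m_n$. Then

$$\mathbb E\big[(Y-m)^2\,\mathbb I_{H_j}\big]\le2^{-j}\sigma^2\big(1+(j-n)^2\big).$$

The best and second-best samples have densities $k(1-U)^{k-1}$ and $k(k-1)U(1-U)^{k-2}$ with respect to $\nu$. Both are at most $e^2k\,e^{-kU/2}$. Summing over the sets $H_j\setminus H_{j+1}$,

$$\mathbb E(Y_{(i)}-m)^2\le e^2\sigma^2\sum_{j\ge0}k2^{-j}\exp(-k2^{-j-2})\big(1+(j-n)^2\big).$$

Since $2^n\le k<2^{n+1}$, the sum is bounded by an absolute constant. $\square$
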